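# Finite-State Approximations of Markov Processes with Local Noise, Uniformly in Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper approximates Markov processes with continuous time and continuous state space by finite Markov chains, with a Wasserstein error that does not grow with time. Suppose that the state space is divided into $N$ cells, and that within one short time step the process moves by at most $\delta$ on average and satisfies a Doeblin condition between neighboring cells. Then a chain with $O(N)$ states has error $O(\delta)$ at all times and for all initial distributions. The constants depend only on the local Doeblin constant. No continuity, contraction or mixing time bound is used. This gives the optimal order of the number of states for uniformly elliptic diffusions with bounded drift and jump rate on a torus. We prove the same for finite-buffer M/G/1 queues whose server speed is any measurable function of the workload between two positive constants, if the job size distribution has an absolutely continuous part. For arbitrary job sizes with finite mean, we give an explicit bound of order $\Delta(1+\sqrt t)$ at mesh size $\Delta$. The exponent $1/2$ cannot be lowered by chains of comparable size with time step $\Delta$.

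## 1 Introduction

To analyze a continuous stochastic system by formal methods, one usually replaces it with a finite Markov chain and bounds the resulting error. Michel and Siegle [14] did this for the M/G/1 workload process. Their Wasserstein error bound is of order $\Delta t$ at mesh size $\Delta$ and time $t$, apart from truncation. It relies on the fact that two copies of a Lévy-driven queue with the same input never move apart. For general Markov processes, they identify the butterfly effect as the obstacle: slightly misplaced probability mass can have a very different future. They leave open queues with a Brownian part, with two-sided input, and with two server speeds.

As an example, consider a server which slows down once its backlog exceeds a threshold. The backlog may tend to zero below the threshold and to a full buffer above it. Then a small rounding error near the threshold changes the probability of a long congestion period. Switches between the two regimes are rare, so the interesting time horizons are very long.

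We show that neither effect increases the order of the number of states. If the process has some local noise, then approximating it for all time takes, up to a constant factor, as many states as there are cells in the discretization.

### 1.1 Literature review

Next to [14], the closest work is [13], which bounds the Wasserstein error of aggregated finite chains through coarse Ricci curvature. These bounds grow exponentially if the curvature is negative. Formal bounds on finite horizons are given in [17] for discrete-time processes with Lipschitz transition densities. Time-uniform bounds are known under ergodicity or spectral gap assumptions, for example for time discretizations of piecewise deterministic processes [4] and for Markov state models of reversible processes [16]. Threshold-dependent queues with phase-type jumps are analyzed in [7].

For one-dimensional diffusions with irregular coefficients, [2] embeds a Markov chain by stopping times with a prescribed mean time lag $h$, and obtains an error of order $h^{1/4}$ on finite horizons. Our Theorem 3 uses the same embedding principle.

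Several other ingredients are known. Regeneration by splitting is due to [3, 15], and Harnack inequalities were used to discretize diffusions in [12]. Markov renewal models of continuous dynamics are common in molecular simulation [1, 20]. Matching moments by phase-type distributions is standard [6]. For Lévy processes, Berry–Esseen bounds are known to turn matched variances into horizon-free Wasserstein bounds, see [9] and its references.

### 1.2 Our contribution

Theorem 1 gives a chain with $O(N)$ states and error $O(\delta)$ at all times, for every process satisfying the local Doeblin condition of Section 2.1. Theorem 2 does the same for finite-buffer queues with state-dependent speed and jumps, under a noise condition on the jumps. These queues move deterministically between jumps, so they require a separate argument. Together, the two theorems cover the three extensions proposed in [14], for finite buffers and under the stated noise conditions. For the two-speed queue with buffer $M$ and job sizes having a density and a finite mean, order $M/\varepsilon$ states give accuracy $\varepsilon$ forever. The bound of [14] needs order $MT/\varepsilon$ states for one speed and horizon $T$.

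Theorems 3 and 4 treat queues without the noise condition. For chains with time step $\Delta$ and $O(1)$ states per cell, the error then grows like $\Delta\sqrt t$ in the worst case, up to logarithms and for $t\le\Delta^{-2}$.

The idea is to make errors only in time. Our chain visits a sequence of cells which has exactly the right law, so there is no spatial error to amplify. The work lies in showing that the timing errors do not accumulate (Lemma 3), and that a bounded average number of states per cell suffices to keep the time (Lemmas 1 and 2).

Theorems 1 and 2 concern the order of the number of states. Their constants are far too large for practical use, and we do not bound the cost of computing the transition probabilities. Theorem 3 has small explicit constants.

## 2 Preliminaries

Throughout, $Q_t$ is a time-homogeneous Markov process on a Polish metric space $(\mathcal X,\mathrm{dist})$. It has transition kernels $P_t$, and $\mu_t$ is the law of $Q_t$.

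### 2.1 Processes with a local Doeblin condition

Let $\mathcal X$ be partitioned into $N$ Borel cells $I_j$, indexed by the vertices $j\in G$ of a connected undirected graph. We write $i\sim j$ if $i$ and $j$ are equal or adjacent. The *local Doeblin condition* with parameters $h,\delta>0$ and $\beta\in(0,1]$ consists of two requirements:

- **(D1)** $\int \mathrm{dist}(x,y)\,P_s(x,dy)\le\delta$ for all $x$ and all $s\le h$.
- **(D2)** There are probability measures $\varphi_j$ with $\varphi_j(I_j)=1$ such that $P_h(x,\cdot)\ge\beta\varphi_j$ whenever $x\in I_i$ and $i\sim j$.

The time needed to cross the state space may still be exponential in the diameter of the graph. For $x\in I_j$ we have $\int\mathrm{dist}(x,y)\,\varphi_j(dy)\le\delta/\beta$, so every cell has diameter at most $2\delta/\beta$.

### 2.2 State-dependent queues

Let $\mathcal X=[0,M]$ or $[0,\infty)$. Between jumps, the workload decreases at a measurable speed $r(x)>0$ until it reaches $0$, where it rests. We set $r(0)=0$ and assume that the travel time $\theta(x)=\int_0^x dy/r(y)$ is finite. Jumps from $x$ into $dy$ occur at rate $\Pi(x,dy)$. The kernel $\Pi$ is arbitrary, and may jump in both directions, subject to

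$$\Pi(x,\mathcal X)\le\lambda,\qquad r(x)+\int|y-x|\,\Pi(x,dy)\le K\qquad\text{for all }x,$$

with constants $\lambda,K>0$. The total variation of the path has a compensator with density at most $K$. Hence, for integrable stopping times $\sigma,\sigma'$,

$$\mathbb E|Q_\sigma-Q_{\sigma'}|\le K\,\mathbb E|\sigma-\sigma'|.\tag{1}$$

For $\Delta>0$, the grid consists of the points $x_i=\theta^{-1}(i\Delta)$. If $M<\infty$, it has $N=1+\lfloor\theta(M)/\Delta\rfloor$ points. We put $x_{-1}=0$. The *noise condition* with parameter $\kappa\in(0,1]$ is:

- **(N)** For every grid point $x_i$ there is a probability measure $\pi_i$ on $[x_1,M]$ such that, for all $x\in[x_{i-1},x_i]$, the minimum of the measures $\Pi(x,\cdot)$ and $\lambda\pi_i$ has mass at least $\kappa\lambda$.

Section 4.1 verifies (N) for job size distributions with an absolutely continuous part.

### 2.3 The Wasserstein distance

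The Wasserstein distance $\mathrm{WD}(\mu,\mu')$ is the infimum of $\mathbb E\,\mathrm{dist}(X,X')$ over all couplings of $\mu$ and $\mu'$. On a bounded space, it equals the supremum of $\int f\,d\mu-\int f\,d\mu'$ over all $1$-Lipschitz functions $f$.

An *approximation with time step $\eta$* consists of a stochastic matrix $\widetilde P$, a position $x(s)\in\mathcal X$ for each of its states $s$, and a rule which assigns an initial vector $p_0$ to each $\mu_0$. It approximates $\mu_t$ by

$$\widetilde\mu_t=\sum_s\big(p_0^{\mathsf T}\widetilde P^{\lfloor t/\eta\rfloor}\big)(s)\,\delta_{x(s)}.$$

The matrix and the positions depend neither on $t$ nor on $\mu_0$.

If the error at time $0$ is at most $\varepsilon$ for every Dirac measure $\mu_0$, then every point is within distance $\varepsilon$ of some $x(s)$. So the number of states is at least the $\varepsilon$-covering number of $\mathcal X$. The examples in Sections 4.1 and 4.2 attain this lower bound up to a constant factor.

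## 3 Discretization with Formal Error Bounds

We first reduce the process to a finite semi-Markov model without changing the law of its path. Then we replace that model by a Markov chain.

A *skeleton* on a set $G$ of size $N$ is a sequence $Y_0,(Y_1,\zeta_1),(Y_2,\zeta_2),\dots$ with $Y_k\in G$ and *delays* $\zeta_k\ge0$. Given the past, the law of $(Y_{k+1},\zeta_{k+1})$ depends only on the value of $Y_k$. We write $\mathbb P_i,\mathbb E_i$ for a start in $Y_0=i$, and

$$\zeta=\zeta_1,\qquad T_k=\sum_{l=1}^k(1+\zeta_l),\qquad n(t)=\min\{k:T_k>t\}.$$

We require that there are constants $a,\rho\in(0,1]$ and $b\ge1$ with the following properties:

- **(S1)** $\mathbb E_i[\zeta+\zeta^{30}]\le b\rho$ for all $i$.
- **(S2)** $\mathbb E_i[\operatorname{Var}(\zeta\mid Y_1)]\ge a\rho$ for all $i$.
- **(S3)** Some state $o$ can be reached from every state along pairs $(i,j)$ with $\mathbb P_i[Y_1=j]\ge a$.

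By (S1), all moments of $\zeta$ of order between $1$ and $30$ are at most $b\rho$. In Sections 3.3 and 3.4, $C$ denotes constants which depend only on $a$ and $b$. In particular, they do not depend on $N$, $\rho$ or $t$.

The skeleton is *embedded in $Q$ with time unit $h$ and accuracy $\delta$* if there are points $x_j\in\mathcal X$ and stopping times $\tau_k=\tau_0+hT_k$, possibly in an enlarged filtration, such that

- **(E1)** $\mathbb E[\tau_0]\le bh$, and $\mathrm{dist}(Q_{\tau_k},x_{Y_k})\le\delta$ for all $k$;
- **(E2)** $\mathbb E\,\mathrm{dist}(Q_t,Q_\sigma)\le\delta\,(1+\mathbb E[\sigma-t]/h)$ for all $t\ge0$ and all stopping times $\sigma\ge t$.

This must hold for every initial law of $Q$, and also for a start with $\tau_0=0$ and $Y_0=i$.

### 3.1 Skeleton of a process with a local Doeblin condition

Assume (D1) and (D2). Replacing $Q_t$ by $Q_{h\lfloor t/h\rfloor}$ changes its law by at most $\delta$ in the Wasserstein distance, so we work with the latter process.

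The measures $\varphi_j$ live on disjoint cells. Therefore $P_h(x,\cdot)\ge\beta\sum_{j\sim i}\varphi_j$ for $x\in I_i$. We generate a step from $x\in I_i$ as follows. For each $j\sim i$, with probability $\beta/2$, we draw the next point from $\varphi_j$ and declare a *renewal of type $j$*. With the remaining probability we draw from the normalization of

$$P_h(x,\cdot)-\tfrac\beta2\sum_{j\sim i}\varphi_j\ \ge\ \tfrac\beta2\,\varphi_i$$

and declare no renewal. This does not change the law of the process. The renewal times $\tau_0<\tau_1<\cdots$ and their types $Y_k$ form a skeleton with time unit $h$.

Each step is a renewal with probability at least $\beta/2$. So $\tau_0/h$ and $1+\zeta$ are dominated by a geometric variable, and (S1) holds with $\rho=1$ and $b=b(\beta)$. Furthermore,

$$\mathbb P_i[Y_1=j,\ \zeta=0]=\beta/2\quad(j\sim i),\qquad \mathbb P_i[Y_1=i,\ \zeta=1]\ge\beta^2/4 .$$

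These give (S2) and (S3) with $a=\beta^2/8$. Summing (D1) over the steps between $t$ and $\sigma$ gives (E2). With arbitrary points $x_j\in I_j$, the skeleton is embedded with accuracy $2\delta/\beta$.

### 3.2 Skeleton of a state-dependent queue

Let $\tau_0$ be the first time at which $Q$ is on the grid. Let $\tau_{k+1}$ be the first such time at or after $\tau_k+\Delta$, and define $Y_k$ by $Q_{\tau_k}=x_{Y_k}$. By the strong Markov property, this is a skeleton with time unit $h=\Delta$. Two facts hold for every speed function:

- Without a jump, the process reaches the grid within time $\Delta$. So from any starting point, $\tau_0/\Delta$ is dominated by a geometric variable on $\{1,2,\dots\}$ with success probability $e^{-\lambda\Delta}$.
- If $Q_0=x_i$ and there is no jump in $[0,\Delta]$, then $\zeta=0$ and $Y_1=\max\{i-1,0\}$.

Now assume $M<\infty$, $\lambda\Delta\le1$ and (N). A jump occurs in $[0,\Delta]$ with probability at most $\lambda\Delta$. The two facts therefore give (S1) with $\rho=\lambda\Delta$ and an absolute constant $b$. They also give (S3) with $o=0$ and any $a\le e^{-1}$. By (1), the skeleton is embedded with accuracy $K\Delta$.

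It remains to prove (S2). Let $z(s)\in[x_{i-1},x_i]$ be the position at time $s<\Delta$ after a start in $x_i$ without jumps. The measure

$$\Psi(ds,dy)=ds\;\big(\Pi(z(s),\cdot)\wedge\lambda\pi_i\big)(dy),\qquad 0\le s<\Delta,$$

has mass at least $\kappa\lambda\Delta$ and is bounded by $\lambda\,ds\,\pi_i(dy)$. The probability that the only jump in $[0,2\Delta]$ occurs in $ds$ and leads into $dy$ is at least $e^{-2}\Psi(ds,dy)$. In that case, since $\theta(y)\ge\Delta$, the delay $\zeta$ is the fractional part of $(\theta(y)+s)/\Delta$, and $Y_1+1$ is its integer part.

Fix any function $c$ on $G$. For fixed $y$, the index $Y_1$ takes at most two values as $s$ varies, and on each of the two pieces $\zeta$ has slope $1/\Delta$. So the set of $s$ with $|\zeta-c(Y_1)|\le\kappa/8$ has length at most $\kappa\Delta/2$. These pairs $(s,y)$ have $\Psi$-mass at most $\kappa\lambda\Delta/2$, and hence

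$$\mathbb E_i\big[(\zeta-c(Y_1))^2\big]\ge e^{-2}\Big(\frac\kappa8\Big)^2\frac{\kappa\lambda\Delta}2 .$$

This is (S2) with $a=\kappa^3/(128e^2)$.

### 3.3 Transition matrix of the discretized model

Consider any skeleton satisfying (S1)–(S3). Our chain will reproduce the mean delay of each transition $i\to j$ exactly. For rare transitions these means can be arbitrarily large, and we cannot afford to represent all time scales at every $j$. We therefore merge a long step with its successors until the skeleton reaches a sparse set. Only the members of that set receive states for long delays.

#### Merging long steps

Put

$$R=\lceil2^{33}b^2/a^2\rceil,\qquad R_l=R^{2^l}\quad(l\ge0),\qquad R_\infty=\infty .$$

The *depth* of $j$ is the length of a shortest path from $j$ to $o$ along the pairs in (S3). We define sets $G=G_0\supseteq G_1\supseteq\cdots$, where $G_l$ consists of $o$ and of all states whose depth lies in one residue class modulo $2^l$. To obtain $G_{l+1}$, we split that class into two classes modulo $2^{l+1}$ and keep the one with fewer states other than $o$. Then

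$$|G_l\setminus\{o\}|\le2^{-l}N.\tag{2}$$

Every shortest path to $o$ meets $G_l$ within $2^l$ steps. Let $\ell(j)=\sup\{l:j\in G_l\}$, which is finite unless $j=o$. The *merged step* is

$$k^*=\min\{k\ge1:T_k-1\le R_{\ell(Y_k)}\},\qquad Y'=Y_{k^*},\qquad\zeta'=T_{k^*}-1 .$$

It ends at the next visit to $o$ at the latest, and $\zeta\le\zeta'\le R_{\ell(Y')}$. Repeating it gives the *merged skeleton*, a subsequence of the original one.

**Lemma 1.** *For all $i$,*

$$\mathbb E_i[\zeta'+\zeta'^{\,7}]\le3b\rho,\qquad \mathbb E_i[\zeta']\ge a^2\rho/b,\qquad \mathbb E_i[\operatorname{Var}(\zeta'\mid Y')]\ge a\rho/2 .$$

*Proof.* Let $k_l=\min\{k\ge0:Y_k\in G_l\}$ and $H_l=T_{k_l}$. From every state, $G_l$ is entered within $2^l$ steps with probability at least $a^{2^l}$. The event $\{k_l\ge k\}$ is determined before step $k$. For every starting state, Minkowski's inequality thus gives

$$\|H_l\|_{30}\le2b\sum_{k\ge1}\mathbb P[k_l\ge k]^{1/30}\le2b\,2^l\sum_{n\ge0}\big(1-a^{2^l}\big)^{n/30}\le60b\,2^la^{-2^l}\le R_l^{1/2}.$$

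If $\zeta\le R$, then $(Y',\zeta')=(Y_1,\zeta)$. Otherwise $\zeta'>R$. Even then, $\zeta'\le R_l$ holds if $\zeta\le R_l/2$ and the skeleton restarted from $Y_1$ enters $G_l$ within time $R_l/2$. By Markov's inequality,

$$\mathbb P_i[\zeta'>R_l]\le\mathbb P_i[\zeta>R_l/2]+\mathbb P_i[\zeta>R]\,\max_j\mathbb P_j[H_l>R_l/2]\le2^{31}b\rho\,R_l^{-15}.$$

Since $R_{l+1}=R_l^2$, we obtain

$$\mathbb E_i[\zeta'^{\,7};\,\zeta'>R]\le\sum_{l\ge0}R_l^{14}\,\mathbb P_i[\zeta'>R_l]\le2^{32}b\rho/R\le b\rho/2 .$$

Together with (S1), this proves the first claim. The second follows from $\zeta'\ge\zeta$ and

$$(a\rho)^2\le(\mathbb E_i\zeta^2)^2\le\mathbb E_i\zeta\cdot\mathbb E_i\zeta^3\le b\rho\,\mathbb E_i\zeta .$$

For the third claim, let $m(j)=\mathbb E_i[\zeta'\mid Y'=j]$, with $m(j)=0$ where this is undefined, and let $c=\min\{m,R\}$. On $\{\zeta\le R\}$ we have $|\zeta-c(Y_1)|\le|\zeta'-m(Y')|$. On $\{\zeta>R\}$ we have $|\zeta-c(Y_1)|\le\zeta$. Therefore

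$$a\rho\le\mathbb E_i[(\zeta-c(Y_1))^2]\le\mathbb E_i[\operatorname{Var}(\zeta'\mid Y')]+b\rho/R,$$

and $b/R\le a/2$. ∎

#### Replacing the delays

Consider a transition $i\to j$ of the merged skeleton, with mean delay $m=\mathbb E_i[\zeta'\mid Y'=j]$. Its *level* is the smallest $l$ with $m\le R_l$. Then

$$l\le\ell(j),\qquad R\le R_l\le\max\{R,m^2\}.\tag{3}$$

We use two kinds of replacement delays $\widetilde\zeta$. Both are multiples of $1/R$ and have mean $m$.

- A *rounded delay* takes the two multiples of $1/R$ adjacent to $m$. Its variance is at most $m/R$.
- A *slow delay* equals $\Gamma/R$ with probability $m/R_l$ and is zero otherwise. Here $\Gamma$ is geometric on $\{1,2,\dots\}$ with mean $RR_l$. From $(\mathbb E\Gamma)^k\le\mathbb E\Gamma^k\le k!\,(\mathbb E\Gamma)^k$ we get

$$mR_l\le\mathbb E\widetilde\zeta^{\,2}\le2mR_l,\qquad\mathbb E\widetilde\zeta^{\,4}\le24mR_l^3.\tag{4}$$

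If $m>R$, we use the slow delay. If $m\le R$, we use the slow delay with probability $\chi_i$ and the rounded delay otherwise. The probability $\chi_i$ does not depend on $j$, so we match the variance only on average over the targets.

**Lemma 2.** *For each $i$ there is $\chi_i\in[0,1]$ with $\mathbb E_i\widetilde\zeta^{\,2}=\mathbb E_i\zeta'^{\,2}$. Moreover, $\mathbb E_i[\widetilde\zeta+\widetilde\zeta^{\,4}]\le C\rho$.*

*Proof.* Regard $m$ as a random variable depending on $Y'$. By Jensen's inequality and Lemma 1, $\mathbb E_i[m+m^7]\le3b\rho$. For $\chi_i=0$, (3) and (4) give

$$\mathbb E_i[\operatorname{Var}(\widetilde\zeta\mid Y')]\le\frac{\mathbb E_im}R+2\,\mathbb E_i[m^3;\,m>R]\le\frac{9b\rho}R\le\frac{a\rho}2 .$$

As the conditional means agree, Lemma 1 yields $\mathbb E_i\widetilde\zeta^{\,2}\le\mathbb E_i\zeta'^{\,2}$. For $\chi_i=1$ we have

$$\mathbb E_i\widetilde\zeta^{\,2}\ge R\,\mathbb E_im\ge Ra^2\rho/b\ge3b\rho\ge\mathbb E_i\zeta'^{\,2}.$$

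The second moment is affine in $\chi_i$, so some value gives equality. Finally, the rounded delays which we use are at most $R$, and so $\mathbb E_i\widetilde\zeta^{\,4}\le24\,\mathbb E_i[R^3m+m^7]\le C\rho$. ∎

#### Calculating $\widetilde P$

The chain makes $R$ steps per time unit of the skeleton. It has *countdown states* $(j,c)$ with $1\le c\le R^2+R$. It also has a *slow state* $(j,l)^*$ for every level $l$ of a transition into $j$. All these states carry the label $j$. The transitions are:

1. From $(j,c)$ with $c\ge2$, move to $(j,c-1)$.
2. From $(j,l)^*$, move to $(j,R)$ with probability $1/(RR_l)$, and stay otherwise.
3. From $(i,1)$, draw $j$ with probability $\mathbb P_i[Y'=j]$ and choose the kind of delay as above. For a rounded delay $\widetilde\zeta$, move to $(j,R+R\widetilde\zeta)$. For a slow delay, move to $(j,l)^*$ with probability $m/R_l$ and to $(j,R)$ otherwise.

To start the chain, we draw $Y_0$ and apply rule 3 with $i=Y_0$. Each transition of the merged skeleton then occupies exactly $R(1+\widetilde\zeta)$ steps. Thus the label after $\lfloor Rt\rfloor$ steps is the variable $Y_{n(t)}$ of the merged skeleton with delays $\widetilde\zeta$.

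By (2) and (3), at most $2N$ slow states have a label other than $o$. At most $N$ have the label $o$, since there are at most $N$ transitions into $o$. So the chain has at most $(R^2+R+3)N$ states.

### 3.4 Error bounds

There are three sources of error: replacing the delays, merging steps, and observing $Q$ only at the times $\tau_k$. For $f:G\to\mathbb R$, put

$$[f]=\max_i\big|\mathbb E_if(Y_1)-f(i)\big| .$$

#### Error caused by replacing the delays

We use the non-uniform Berry–Esseen inequality of Bikelis [5], see also [8]. Let $X$ be a finite sum of independent centered random variables. Let $s^2>0$ be the sum of their variances and $\gamma$ the sum of their absolute third moments. Then

$$\big|\mathbb P[X\le y]-\Phi(y/s)\big|\le\frac{A\gamma}{(s+|y|)^3}\qquad(y\in\mathbb R),\tag{5}$$

where $A$ is an absolute constant and $\Phi$ is the standard normal distribution function.

**Lemma 3.** *Let two skeletons have the same chain $(Y_k)$, and delays $\zeta$ and $\widetilde\zeta$. Suppose that (S2) holds and that, for all $i$,*

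$$\mathbb E_i[\zeta\mid Y_1]=\mathbb E_i[\widetilde\zeta\mid Y_1],\qquad\mathbb E_i\zeta^2=\mathbb E_i\widetilde\zeta^{\,2},\qquad\mathbb E_i[\zeta+\zeta^4+\widetilde\zeta+\widetilde\zeta^{\,4}]\le b\rho .$$

*Then $|\mathbb Ef(Y_{n(t)})-\mathbb Ef(Y_{\widetilde n(t)})|\le C[f]$ for all $f$, all $t\ge0$ and every law of $Y_0$.*

*Proof.* We have

$$f(Y_{n(t)})=f(Y_0)+\sum_{0\le k\le t}\big(f(Y_{k+1})-f(Y_k)\big)\,\mathbf 1_{\{T_k\le t\}},$$

and likewise for the second skeleton. Given the first $k$ steps, the $k$-th difference has a mean which depends only on $Y_k$ and has absolute value at most $[f]$. Define

$$w_k=\big|\mathbb P[T_k\le t\mid Y_0,\dots,Y_k]-\mathbb P[\widetilde T_k\le t\mid Y_0,\dots,Y_k]\big| .$$

As $w_0=0$, it suffices to show $\sum_{1\le k\le t}\mathbb Ew_k\le C$.

*Small $k$.* Let $k\le t/(2+2b)$. Then $T_k$ is the sum of a predictable part of size at most $t/2$ and a martingale with variance at most $bk$. The same is true for $\widetilde T_k$. Hence

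$$\mathbb Ew_k\le\mathbb P[T_k>t]+\mathbb P[\widetilde T_k>t]\le8bk/t^2,$$

and these terms sum to at most $C$.

*Large $k$.* Given the chain $Y$, the delays of each skeleton are independent. The times $T_k$ and $\widetilde T_k$ have the same conditional mean, which we write as $t-y_k$. Let $s_k^2$ and $\widetilde s_k^{\,2}$ be their conditional variances. Let $\gamma$ be the sum of the conditional absolute third central moments of the first $\lfloor t\rfloor$ delays of both skeletons. With $v_i=\mathbb E_i[\operatorname{Var}(\zeta\mid Y_1)]$, put

$$V_k=\sum_{l<k}v_{Y_l},\qquad S=\sqrt{1+\rho t},\qquad D=\max_{k\le t}\big(|s_k^2-V_k|+|\widetilde s_k^{\,2}-V_k|\big).$$

The assumptions imply that also $v_i=\mathbb E_i[\operatorname{Var}(\widetilde\zeta\mid Y_1)]$. So $s_k^2-V_k$ and $\widetilde s_k^{\,2}-V_k$ are both martingales in the filtration of $Y$. Their increments have second moments at most $b\rho$, by Jensen's inequality. Doob's inequality and the moment assumption give

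$$\mathbb ED\le CS,\qquad\mathbb E\gamma\le CS^2.\tag{6}$$

We claim that for $t/(2+2b)<k\le t$,

$$w_k\le C\Big(1+\frac\gamma{S^2}+\frac DS\Big)\frac S{(S+|y_k|)^2}.\tag{7}$$

Let $c=a/(8+8b)$. Since $V_k\le bS^2$, Chebyshev's inequality always gives

$$w_k\le\min\Big\{1,\frac{s_k^2+\widetilde s_k^{\,2}}{y_k^2}\Big\}\le C\Big(S+\frac DS\Big)\frac S{(S+|y_k|)^2}.$$

This proves (7) if $\rho t\le1$, because then $S\le\sqrt2$. It also proves (7) if $D>cS^2$, because then $S<D/(cS)$.

In the remaining case, $V_k\ge a\rho k\ge2cS^2$ and $D\le cS^2$. Both conditional variances then lie in $[cS^2,CS^2]$, and $|s_k-\widetilde s_k|\le CD/S$. We apply (5) to both sums, conditionally on $Y$. Using $|\partial_s\Phi(y/s)|\le Cs/(s+|y|)^2$, we obtain

$$w_k\le\frac{C\gamma}{(S+|y_k|)^3}+\big|\Phi(y_k/s_k)-\Phi(y_k/\widetilde s_k)\big|\le\frac{C\gamma}{(S+|y_k|)^3}+\frac{CD}{(S+|y_k|)^2}.$$

So (7) holds in all cases.

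Every step lasts at least one time unit, so the numbers $y_k$ are at least $1$ apart. Hence

$$\sum_k\frac S{(S+|y_k|)^2}\le2\sum_{n\ge0}\frac S{(S+n)^2}\le4 .$$

Summing (7) over $k$ and taking expectations with (6) completes the proof. ∎

#### Error caused by merging steps

Any skeleton with $\max_i\mathbb E_i\zeta^3\le C$ satisfies

$$\mathbb E[T_{n(t)}-t]=\sum_k\mathbb E\big[\mathbf 1_{\{T_k\le t\}}\big(1+\zeta_{k+1}-(t-T_k)\big)^+\big]\le\sum_{n\ge0}\max_i\mathbb E_i(1+\zeta-n)^+\le C,\tag{8}$$

because each interval $[n,n+1)$ contains at most one of the numbers $t-T_k$.

Let $n'\ge n(t)$ be the index, in the original skeleton, at which the first merged step ending after time $t$ ends. Both indices are stopping times. Optional stopping and (8), applied to the merged skeleton, give

$$\big|\mathbb Ef(Y_{n'})-\mathbb Ef(Y_{n(t)})\big|\le[f]\,\mathbb E[n'-n(t)]\le[f]\,\mathbb E[T_{n'}-t]\le C[f].$$

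Likewise, $|\mathbb E_if(Y')-f(i)|\le[f]\,\mathbb E_ik^*\le(1+3b)[f]$. By Lemmas 1 and 2, Lemma 3 applies to the merged skeleton with delays $\zeta'$ and $\widetilde\zeta$, with $a/2$ and a constant $C$ in place of $a$ and $b$. If $L_k$ is the label of our chain after $k$ steps, we conclude that

$$\big|\mathbb Ef(Y_{n(t)})-\mathbb Ef(L_{\lfloor Rt\rfloor})\big|\le C[f]\qquad(t\ge0).\tag{9}$$

#### Error caused by observing only the skeleton

Suppose that the skeleton is embedded with time unit $h$ and accuracy $\delta$. We give the chain the time step $h/R$ and place all states with label $j$ at $x_j$. The initial vector is determined by the law of $Y_0$ under $\mu_0$.

The stopping time $\sigma=\tau_{n(t/h)}$ exceeds $t$, and $\mathbb E[\sigma-t]\le Ch$ by (E1) and (8). So (E1) and (E2) give

$$\mathbb E\,\mathrm{dist}\big(Q_t,x_{Y_{n(t/h)}}\big)\le C\delta .$$

For a start with $\tau_0=0$ and $Y_0=i$, they give $\mathbb E_i\,\mathrm{dist}(x_i,x_{Y_1})\le(4+b)\delta$. Thus, if $F$ is $1$-Lipschitz, the function $f(j)=F(x_j)$ has $[f]\le(4+b)\delta$. With (9), we get $\mathrm{WD}(\mu_t,\widetilde\mu_t)\le C\delta$.

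Applying this to the skeletons of Sections 3.1 and 3.2 proves our two main results.

**Theorem 1.** *Let $Q$ satisfy (D1) and (D2) on $N$ cells. There is an approximation with at most $CN$ states and time step $h/R$ such that*

$$\mathrm{WD}(\mu_t,\widetilde\mu_t)\le C\delta\qquad\text{for all }t\ge0\text{ and all }\mu_0 .$$

*The constant $C$ and the integer $R$ depend only on $\beta$.*

**Theorem 2.** *Let $Q$ be a state-dependent queue on $[0,M]$ with $N$ grid points, $\lambda\Delta\le1$, and the noise condition (N). There is an approximation with at most $CN$ states and time step $\Delta/R$ such that*

$$\mathrm{WD}(\mu_t,\widetilde\mu_t)\le CK\Delta\qquad\text{for all }t\ge0\text{ and all }\mu_0 .$$

*The constant $C$ and the integer $R$ depend only on $\kappa$.*

If $p_0$ and the rows of $\widetilde P$ are only known up to $\xi$ in total variation, the error after $k$ steps increases by at most $(k+1)\,\xi\operatorname{diam}(\mathcal X)$. So a longer horizon costs logarithmically many digits and no additional states.

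### 3.5 An explicit error bound without the noise condition

For queues, there is also a simple chain with one state per grid point and time step $\Delta$. With the skeleton of Section 3.2, let $p_0$ be the law of $Y_0$, and define

$$\widetilde P(i,j)=\alpha_i\,\mathbb P_i[Y_1=j]+(1-\alpha_i)\,\mathbf 1_{\{i=j\}},\qquad\alpha_i=\frac1{1+\mathbb E_i\zeta}.\tag{10}$$

If the buffer is infinite, this chain has countably many states.

**Theorem 3.** *For every state-dependent queue of Section 2.2, every $\Delta>0$, every $\mu_0$ and every $t=k\Delta$, the chain (10) satisfies*

$$\mathrm{WD}(\mu_t,\widetilde\mu_t)\le K\Delta\,e^{\lambda\Delta}\big(1+\sqrt{2\lambda t}\,\big).$$

*Proof.* Put $\sigma_0=\tau_0$. If $Q_{\sigma_k}=x_i$, we toss an independent coin with success probability $\alpha_i$. On success, $\sigma_{k+1}$ is the first grid visit at or after $\sigma_k+\Delta$. Otherwise $\sigma_{k+1}=\sigma_k$. Then $Q_{\sigma_k}$ has law $\widetilde\mu_{k\Delta}$.

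Given the past, $\sigma_{k+1}-\sigma_k$ has mean $\Delta$ and variance $\Delta^2\alpha_i\,\mathbb E_i[\zeta(1+\zeta)]$. A geometric variable $\Gamma$ with success probability $e^{-\lambda\Delta}$ has $\mathbb E[\Gamma(1+\Gamma)]=2e^{2\lambda\Delta}$. By the two facts in Section 3.2, the variance is therefore at most $2\lambda\Delta^3e^{2\lambda\Delta}$, and $\mathbb E\sigma_0\le\Delta e^{\lambda\Delta}$. Since $\sigma_k-\sigma_0-k\Delta$ is a martingale,

$$\mathbb E|\sigma_k-t|\le\Delta e^{\lambda\Delta}\big(1+\sqrt{2\lambda t}\,\big).$$

Now apply (1). ∎

## 4 Examples

### 4.1 The M/G/1 queue with load-dependent speed

Let the speed on $(0,M]$ be measurable with values in $[r_0,r_1]$, and let the arrival rate be measurable with values in $[\lambda_0,\lambda]$, where $r_0,\lambda_0>0$. A job of size $B$ moves the workload from $x$ to $\min\{x+B,M\}$. Assume that $M\ge1$, that $\mathbb EB<\infty$, and that the law of $B$ has a nonzero absolutely continuous part.

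**Corollary 1.** *For $\varepsilon\le\varepsilon_0$, this queue has an approximation with at most $CM/\varepsilon$ states and error at most $\varepsilon$, for all times and all initial laws. Here $C$ and $\varepsilon_0>0$ depend only on $r_0,r_1,\lambda_0,\lambda$ and the law of $B$. Every such approximation has at least $M/(2\varepsilon)$ states.*

*Proof.* Choose $0<u_0\le1\le u_1$ and a function $0\le g\le1/(u_1+1)$ on $[u_0,u_1]$ such that $g(u)\,du$ is bounded by the law of $B$ and has mass $\kappa_0>0$. Let $r_1\Delta\le u_0$ and $\lambda\Delta\le1$. Then all cells have length at most $u_0$.

Let $\pi_i$ be the image under $y\mapsto\min\{y,M\}$ of the uniform distribution on $[x_{i-1}+u_0,\ x_{i-1}+u_0+u_1+1]$. It is supported on $[x_1,M]$. For $x\in[x_{i-1},x_i]$, the image of $\lambda_0\,g(y-x)\,dy$ is bounded both by $\Pi(x,\cdot)$ and by $\lambda\pi_i$. So (N) holds with $\kappa=\kappa_0\lambda_0/\lambda$.

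We can take $K=r_1+\lambda\mathbb EB$, and $N\le2M/(r_0\Delta)$. Theorem 2 with $\Delta$ proportional to $\varepsilon$ gives the upper bound. The lower bound is the covering number from Section 2.3. ∎

This includes the two-speed server from the introduction, wherever its threshold lies. Adding downward jumps with bounded rate and bounded mean size only changes $\lambda$, $K$ and $\kappa$. So two-sided input is covered as well.

### 4.2 Queues with a Brownian part and elliptic jump diffusions

Let $\mathcal X=(\mathbb R/M\mathbb Z)^d$ and $\Lambda\ge1$. Consider diffusions with smooth coefficients, a diffusion matrix with eigenvalues in $[1/\Lambda,\Lambda]$, and a drift of norm at most $\Lambda$. We call a Markov process *$\Lambda$-elliptic* if its transition kernels are the pointwise weak limits of those of a sequence of such diffusions. Under these bounds, this includes continuous diffusion matrices with measurable drift [19, Ch. 11], and arbitrary measurable coefficients if $d=1$ [18].

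Let $Q$ be a $\Lambda$-elliptic process with additional jumps. The jump kernel is arbitrary, subject to $\Pi(x,\mathcal X)\le\Lambda$ and $\int\mathrm{dist}(x,y)\,\Pi(x,dy)\le\Lambda$.

**Corollary 2.** *Let $\Delta\le1$ and $M/\Delta\in\mathbb N$. Then $Q$ has an approximation with at most $C(M/\Delta)^d$ states and error at most $C\Delta$, for all times and all initial laws. The constant $C$ depends only on $d$ and $\Lambda$. For $d=1$, the same holds on $[0,M]$ with reflection at both ends.*

*Proof.* Use half-open cubes $I_j$ of side length $\Delta$ with centers $x_j$, adjacent if they share a face. Put $h=\Delta^2/(64d\Lambda)$, and let $P^0_t$ be the kernels without jumps. For $s\le h$,

$$\int\mathrm{dist}(x,y)\,P^0_s(x,dy)\le\sqrt{d\Lambda s}+\Lambda s\le\Delta/4 .$$

In particular, $P^0_{h/2}(x_j,I_j)\ge1/2$. Generate the jumps by thinning an independent Poisson clock of rate $\Lambda$. Summing over the pieces between its rings bounds the mean displacement of $Q$ by $(1+\Lambda h)\Delta/4+\Lambda h\le\Delta$. So (D1) holds with $\delta=\Delta$.

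The parabolic Harnack inequality of Krylov and Safonov [11], applied to the solution $(t,x)\mapsto P^0_tF(x)$ of the backward equation, states that

$$P^0_hF(x)\ge c\,P^0_{h/2}F(x_j)\qquad\text{if }\mathrm{dist}(x,x_j)\le2\sqrt d\,\Delta,$$

for every continuous $F\ge0$. Here $c>0$ depends only on $d$ and $\Lambda$, as one sees by rescaling space by $\Delta$ and time by $\Delta^2$. This inequality and the displacement bound hold for smooth coefficients, and both pass to weak limits. As $P_h\ge e^{-\Lambda h}P^0_h$, condition (D2) holds with $\varphi_j=P^0_{h/2}(x_j,\cdot\mid I_j)$ and $\beta=c/(2e)$. Now apply Theorem 1.

For the reflected process, extend the diffusion coefficient evenly and the drift oddly to a circle of length $2M$, and use the jump kernel $\Pi(|x|,\cdot)$. Folding the circle onto $[0,M]$ recovers the reflected process and does not increase Wasserstein distances. ∎

### 4.3 Deterministic job sizes

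Consider the M/D/1 queue with speed $1$, arrival rate $2$, job size $B\in[1,2]$ and buffer $M\ge2$. Jobs which do not fit are rejected, and $Q_0=M$. Theorem 3 applies with $\lambda=2$ and $K=5$. The following lower bound is proved in the appendix.

**Theorem 4.** *Let $\Delta<1$ and let $N\ge1/\Delta$ be an integer. There is a job size $B\in[1,2]$ such that every approximation with at most $N$ states and time step $\Delta$ satisfies*

$$\max_{k\le2n}\mathrm{WD}(\mu_{k\Delta},\widetilde\mu_{k\Delta})\ge c\,\min\Big\{1,\sqrt{n/N^3}\Big\}-(1+2n\Delta)\,e^{2-M}$$

*for all $M\ge2$ and $n\ge4N$, where $c>0$ is an absolute constant. This remains true if the states represent arbitrary probability measures instead of points.*

Fix $A\ge1$, and take $\Delta$ small, $M=\lceil6\ln(1/\Delta)\rceil$ and $N=\lceil AM/\Delta\rceil$. For horizons $T=2n\Delta$ between $8N\Delta$ and $\Delta^{-2}$, the lower bound has order

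$$\Delta\sqrt T\big/\big(A\ln(1/\Delta)\big)^{3/2}.$$

So the exponent $1/2$ in Theorem 3 cannot be lowered, even with $A$ states per cell. A chain with time step $\Delta/R$ can be observed at every $R$-th step, so Theorem 2 is false without a noise condition.

## 5 Conclusion

Under a local Doeblin condition, and for finite-buffer queues with noisy jumps, transient distributions can be approximated to the accuracy of the mesh at all times. A bounded average number of states per cell suffices, however sensitive or slowly mixing the process is. Without noise, the queues of Section 2.2 still admit an error of order $\Delta(1+\sqrt t)$. Up to logarithms, this growth already occurs with constant speed and deterministic job sizes.

It remains to find practical constants for Theorems 1 and 2, and to treat multidimensional processes with degenerate noise, such as networks of M/G/1 queues.

## Appendix: Proof of Theorem 4

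Until the queue empties, its workload rotates deterministically modulo $B$. We show that a small chain cannot follow this rotation. This is related to the classical restrictions on the eigenvalues of stochastic matrices [10].

**The job size.** Let $J=4N$, and choose a prime $p\in(J,2J]$. Since $p\Delta>4$, there is an integer $u\in[p\Delta/2,p\Delta]$, and $1\le u<p$. Put $B=p\Delta/u$ and $\alpha=\Delta/B=u/p$. With $\|\cdot\|$ denoting the distance to the nearest integer,

$$\|j\alpha\|\ge1/(2J)\qquad(1\le j\le J).\tag{11}$$

**The probability of emptying.** Apply the generator to $e^{-y}$. For $0<y\le M-B$, the result is $e^{-y}(1-2(1-e^{-B}))\le0$. For $y>M-B$, it is at most $e^{2-M}$. By Dynkin's formula, the queue empties by time $2n\Delta$ with probability at most $(1+2n\Delta)e^{2-M}$.

Let $\varepsilon$ be this number plus the maximal error in the theorem. We must show $\varepsilon\ge c\min\{1,\sqrt{n/N^3}\}$, and may assume $\varepsilon\le1/84$.

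**The rotation.** Write $\mathrm e(x)=\exp(2\pi\mathrm ix)$. Let $Z_k$ be the chain, and let $\psi_s$ be the measure represented by the state $s$. For an integer $q\ge1$, put

$$U^q_k=\mathrm e(qk\alpha)\int\mathrm e\big(q(y-M)/B\big)\,\psi_{Z_k}(dy).$$

The function $y\mapsto|\mathrm e(q(y-M+k\Delta)/B)-1|$ is $2\pi q$-Lipschitz and at most $2$. It vanishes at $Q_{k\Delta}$ unless the queue has emptied. Hence $\mathbb E|U^q_k-1|\le7q\varepsilon$ for $k\le2n$.

Now fix $q=\lfloor1/(84\varepsilon)\rfloor\ge1/(168\varepsilon)$. For $k\le n$, define

$$W_k=\frac1n\sum_{l=0}^{n-1}\mathbb E\big[U^q_{k+l}\mid Z_k\big].$$

By time homogeneity, $W_k=\mathrm e(qk\alpha)\,g(Z_k)$ for a function $g$ which does not depend on $k$. Moreover,

$$|W_k|\le1,\qquad\mathbb E|W_k-1|\le7q\varepsilon\le\tfrac1{12},\qquad\big|\mathbb E[W_{k+1}\mid Z_0,\dots,Z_k]-W_k\big|\le2/n .$$

Put $E_k=\mathbb E|W_k|^2+4k/n\in[0,5]$. Expanding the square and using the last inequality gives $\mathbb E|W_{k'}-W_k|^2\le E_{k'}-E_k$ for $k\le k'$. The range $[0,n]$ contains at least $n/(2J)$ consecutive windows of length $J$. So on one of them, say $[k_0,k_0+J]$, the nondecreasing sequence $E_k$ increases by at most $10J/n$.

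**A repeated state.** Call $k\in(k_0,k_0+J]$ *good* if

$$|U^1_k-1|\le42\varepsilon,\qquad|W_k-1|\le\tfrac12,\qquad|W_k-W_{k_0}|^2\le60J/n .$$

By Markov's inequality, each condition fails with probability at most $1/6$. The expected number of good indices is thus at least $J/2>N$. So on some path there are good indices $k<k'$ with $Z_k=Z_{k'}$. Let $j=k'-k$.

We have $U^1_{k'}=\mathrm e(j\alpha)U^1_k$ and $|U^1_k|\ge1/2$. Since $|\mathrm e(x)-1|\ge4\|x\|$, it follows that $\|j\alpha\|\le42\varepsilon$. Therefore $q\|j\alpha\|\le1/2$, and so $\|qj\alpha\|=q\|j\alpha\|$.

Similarly, $W_{k'}=\mathrm e(qj\alpha)W_k$ and $|W_k|\ge1/2$. With (11), this gives

$$\frac q{2J}\le\|qj\alpha\|\le\tfrac12|W_{k'}-W_k|\le\sqrt{60J/n}.$$

Hence $\varepsilon\ge1/(168q)\ge c\sqrt{n/N^3}$. ∎

## References

1. Agarwal, A., et al.: Arbitrarily accurate representation of atomistic dynamics via Markov renewal processes. arXiv:2008.11623 (2020)
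2. Ankirchner, S., Kruse, T., Urusov, M.: Wasserstein convergence rates for random bit approximations of continuous Markov processes. arXiv:1903.07880 (2019)
3. Athreya, K.B., Ney, P.: A new approach to the limit theory of recurrent Markov chains. Trans. Amer. Math. Soc. **245**, 493–501 (1978)
4. Bertazzi, A., Bierkens, J., Dobson, P.: Approximations of piecewise deterministic Markov processes and their convergence properties. arXiv:2109.11827 (2021)
5. Bikelis, A.: Estimates of the remainder term in the central limit theorem. Litovsk. Mat. Sb. **6**, 323–346 (1966)
6. Bobbio, A., Horváth, A., Telek, M.: Matching three moments with minimal acyclic phase type distributions. Stochastic Models **21**, 303–326 (2005)
7. Boxma, O., Mandjes, M., Rutgers, D., Scheinhardt, W.: Transient behavior of threshold-dependent ruin and queueing models with phase-type jumps. arXiv:2610.11939 (2026)
8. Chen, L.H.Y., Shao, Q.-M.: A non-uniform Berry–Esseen bound via Stein's method. Probab. Theory Relat. Fields **120**, 236–254 (2001)
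9. González Cázares, J., Mijatović, A.: Simulation of the drawdown and its duration in Lévy models via stick-breaking Gaussian approximation. arXiv:2011.06618 (2020)
10. Karpelevich, F.I.: On the characteristic roots of matrices with nonnegative elements. Izv. Akad. Nauk SSSR Ser. Mat. **15**, 361–383 (1951)
11. Krylov, N.V., Safonov, M.V.: A certain property of solutions of parabolic equations with measurable coefficients. Math. USSR-Izv. **16**, 151–164 (1981)
12. Lyons, T., Sullivan, D.: Function theory, random paths and covering spaces. J. Differential Geom. **19**, 299–323 (1984)
13. Michel, F.: Wasserstein error bounds for aggregations of continuous-time Markov chains. arXiv:2512.16634 (2025)
14. Michel, F., Siegle, M.: Formal approximations of the transient distributions of the M/G/1 workload process. arXiv:2504.01193 (2025)
15. Nummelin, E.: A splitting technique for Harris recurrent Markov chains. Z. Wahrsch. Verw. Gebiete **43**, 309–318 (1978)
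16. Sarich, M., Noé, F., Schütte, C.: On the approximation quality of Markov state models. Multiscale Model. Simul. **8**, 1154–1177 (2010)
17. Soudjani, S.E.Z., Abate, A.: Precise approximations of the probability distribution of a Markov process in time: An application to probabilistic invariance. In: TACAS 2014, pp. 547–561. Springer (2014)
18. Stone, C.: Limit theorems for random walks, birth and death processes, and diffusion processes. Illinois J. Math. **7**, 638–660 (1963)
19. Stroock, D.W., Varadhan, S.R.S.: Multidimensional Diffusion Processes. Springer (1979)
20. Vanden-Eijnden, E., Venturoli, M., Ciccotti, G., Elber, R.: On the assumptions underlying milestoning. J. Chem. Phys. **129**, 174102 (2008)
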